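# A Short Proof of the Optimality of General Staircase Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Kulesza, Suresh, and Wang [2025] that a generalized staircase mechanism is optimal among $\varepsilon$-differentially private additive noise mechanisms on $\mathbb{R}^d$, whenever one norm measures both sensitivity and error. Along each ray from the origin, an explicit formula produces a mixture of staircases that lies above a given private density up to a prescribed radius and below it afterwards. Taking that radius to be the error of the best staircase yields the theorem. The proof uses no symmetrization, rearrangement, or discretization, and does not need to know in advance that an optimal mechanism exists. It extends to every loss that is a non-decreasing function of the norm.

## 1 INTRODUCTION

The most common way to release a statistic under differential privacy is to add noise calibrated to its sensitivity [Dwork et al., 2006]. For vector statistics, Hardt and Talwar [2010] fitted the noise to the set $K$ of possible changes in the statistic, using a density that decays exponentially in the norm $\|\cdot\|_K$.

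A second line of work found that it is better for the density to decay in steps. Such densities were proposed by Soria-Comas and Domingo-Ferrer [2013] and by Geng and Viswanath [2014], who proved them optimal in one dimension for a broad class of losses. Geng et al. [2015] treated the $\ell_1$ norm in two dimensions and conjectured the result for all dimensions. Kulesza et al. [2025] joined the two lines, establishing optimality for every norm and dimension. Melbourne et al. [2026] gave another proof, based on rearrangement and extreme points, which covers losses that are monotone in the norm.[^1]

In this paper, we give a simpler proof. The earlier arguments improve an arbitrary mechanism in stages, and each stage must produce another private probability distribution. We instead prove the lower bound on the error directly, one ray at a time. The comparison functions on different rays need not be normalized or fit together, so a single formula suffices to define them. The complete proof is in Section 4 and uses only polar coordinates, Fubini's theorem, and dominated convergence.

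[^1]: We cite Melbourne et al. [2026] from memory, without access to its text, so our comparison is with its method in outline. No proof here depends on it.

## 2 PRELIMINARIES

Fix $d\ge1$ and $\varepsilon>0$, and write $b=e^{-\varepsilon}$. The *sensitivity space* $K\subseteq\mathbb{R}^d$ of a query $q$ consists of the differences $q(D)-q(D')$ over neighboring datasets. As in Kulesza et al. [2025], $K$ is convex and symmetric, and $\|x\|_K=\inf\{r>0:x\in rK\}$ is a norm. We do not require $K$ to be closed. Its closure is the unit ball of this norm.

We use polar coordinates in the following form. There is a finite measure $\sigma$ on $\{u:\|u\|_K=1\}$ such that

$$\int_{\mathbb{R}^d}\psi(x)\,dx=\int\!\!\int_0^\infty \psi(ru)\,r^{d-1}\,dr\,d\sigma(u) \tag{1}$$

for every Borel function $\psi$ with integrable negative part. This is the Euclidean formula for $x=\rho\theta$ after the substitution $r=\rho\|\theta\|_K$, $u=\theta/\|\theta\|_K$.

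### 2.1 Optimal Additive Noise

An additive noise mechanism releases $q(D)+Z$, where the law $\mathcal{P}$ of $Z$ does not depend on $D$. Its *error* is $\mathbb{E}\|Z\|_K$.

**Definition 1.** A probability distribution $\mathcal{P}$ on $\mathbb{R}^d$ is *$(K,\varepsilon)$-differentially private* if
$$\mathcal{P}(S)\le e^{\varepsilon}\,\mathcal{P}(S+v)$$
for every Borel set $S$ and every $v\in K$. It is *$(K,\varepsilon)$-optimal* if, in addition, no such distribution has smaller error.

## 3 THEORETICAL RESULTS

### 3.1 Optimal Additive Noise Mechanisms

**Definition 2** (Generalized staircase distribution [Kulesza et al., 2025]). For $\gamma\in[0,1]$ and $r\ge0$, let
$$s_\gamma(r)=b^{\lfloor r-\gamma\rfloor+1}.$$
The *generalized staircase distribution* $\mathcal{P}_\gamma$ has density proportional to $s_\gamma(\|x\|_K)$.

Thus $s_\gamma$ equals $1$ on $[0,\gamma)$, equals $b$ on $[\gamma,1)$, and satisfies $s_\gamma(r+1)=b\,s_\gamma(r)$. The error of $\mathcal{P}_\gamma$ will be seen to equal

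$$h(\gamma)=\frac{\int_0^\infty r^{d}\,s_\gamma(r)\,dr}{\int_0^\infty r^{d-1}\,s_\gamma(r)\,dr}.$$

Let $L$ be the least value of $h$. A density $p$ has error at least $L$ exactly when $\int(\|x\|_K-L)\,p(x)\,dx\ge0$. Raising $p$ inside radius $L$ and lowering it outside can only decrease this integral, whatever happens to the total mass. We will show that such a change turns $p$, on each ray, into a multiple of a mixture of staircases. For these the integral is non-negative by the choice of $L$. This gives the following result, which is Theorem 2 of Kulesza et al. [2025].

**Theorem 1** (Optimality of generalized staircase mechanisms). *The function $h$ has a minimizer $\gamma^*\in(0,1]$, and $\mathcal{P}_{\gamma^*}$ is $(K,\varepsilon)$-optimal.*

Since $h$ does not involve $K$, their Theorem 1, Lemma 1, and Corollary 1 follow at once.

**Corollary 1.** *Some $(K,\varepsilon)$-optimal distribution has a density that is a function of $\|x\|_K$. The optimal offsets $\gamma^*$ and the optimal error are determined by $\varepsilon$ and $d$.*

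The same method recovers the extension to monotone losses of Melbourne et al. [2026]. It needs no continuity or growth condition on the loss.

**Theorem 2** (Monotone losses). *For every non-decreasing $\Phi:[0,\infty)\to[0,\infty)$, some $\mathcal{P}_\gamma$ with $\gamma\in(0,1]$ minimizes $\mathbb{E}\,\Phi(\|Z\|_K)$ among all $(K,\varepsilon)$-differentially private distributions.*

Theorem 1 is proved in Section 4, and Theorem 2 in Appendix A.

### 3.2 Comparison With Earlier Proofs

The table lists the stages in the proof of Kulesza et al. [2025], with their lemma numbers, and what takes the place of each.

| Stage in Kulesza et al. [2025] | Here |
|---|---|
| A pointwise private density, by Radon–Nikodym and Lebesgue differentiation (Lemmas 3, 4) | One convolution |
| Averaging over spheres (Lemmas 6, 7) | Not needed |
| Existence of an optimal distribution (Lemma 17) | Not needed |
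| Discretization and return to the continuum (Lemmas 18, 19 and a limit argument) | Not needed |
| Monotonicity, by repeated mass transfers (Lemma 9), and geometric decay, following Geng and Viswanath (Lemma 10) | Formula (4) |
| Removal of intermediate steps (Lemma 11) | Identity (5) |

Melbourne et al. [2026] use rearrangement theory to reduce the problem to a compact convex family of radial distributions, whose extreme points are the staircases. That route has to show that the reduction preserves privacy and does not increase the loss. Formula (4) makes the reduction unnecessary, and the only compactness we use is that of an interval.

Several ingredients are borrowed. Kulesza et al. already apply the privacy constraint along rays. Identity (5) is an explicit form of the extreme point description of Melbourne et al., and a discrete relative appears in the proof of Lemma 11 of Kulesza et al. Formula (4) adapts the Lipschitz extension formula of McShane [1934]. Subtracting the optimal value to linearize a ratio is standard [Dinkelbach, 1967], as is comparing functions that cross once [Karlin and Novikoff, 1963]. To our knowledge, the new step is to use (4) to place the crossing at the radius $L$.

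## 4 ANALYSIS

### 4.1 The Best Staircase

We first identify the candidate optimum.

**Lemma 1.** *Each $\mathcal{P}_\gamma$ is $(K,\varepsilon)$-differentially private and has error $h(\gamma)$. The minimum $L$ of $h$ on $[0,1]$ is attained in $(0,1]$, and*

$$\int_0^\infty (r-L)\,s_\gamma(r)\,r^{d-1}\,dr\ \ge\ 0\qquad\text{for all }\gamma\in[0,1]. \tag{2}$$

*Proof.* For $v\in K$ we have $s_\gamma(\|x+v\|_K)\ge s_\gamma(\|x\|_K+1)=b\,s_\gamma(\|x\|_K)$, which gives privacy. The error is $h(\gamma)$ by (1). Since $0<s_\gamma(r)\le b^{r-1}$, dominated convergence shows that $h$ is finite and continuous. Also $h(0)=h(1)$, because $s_0=b\,s_1$, so the minimum is attained in $(0,1]$. Inequality (2) restates $h(\gamma)\ge L$. □

### 4.2 Comparison Along A Ray

The next lemma is the main step. It involves neither the dimension nor the norm.

**Lemma 2** (Crossing). *Let $R\ge0$, and let $f:[0,\infty)\to[0,\infty)$ be continuous with*

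$$f(r')\ge b\,f(r)\qquad\text{whenever } r\le r'\le r+1. \tag{3}$$

*Then there are a constant $c\ge0$ and a random variable $\Gamma\in[0,1]$ such that, for all but countably many $r\geq 0$,*

$$f(r)\le c\,\mathbb{E}\,s_\Gamma(r)\ \text{ if } r\le R,\qquad\qquad f(r)\ge c\,\mathbb{E}\,s_\Gamma(r)\ \text{ if } r\ge R.$$

*Proof.* Define

$$g(r)=\sup_{0\le t\le R} f(t)\,b^{\lceil r-t\rceil}, \tag{4}$$

which is finite because $f$ is bounded on $[0,R]$. If $r\le R$, the choice $t=r$ gives $f(r)\le g(r)$. If $r\ge R$, we can walk from any $t\le R$ to $r$ in $\lceil r-t\rceil$ steps of length at most one, so (3) gives $f(r)\ge g(r)$. It remains to write $g$ as $c\,\mathbb{E}\,s_\Gamma$.

Each term in (4) is non-increasing in $r$ and is multiplied by $b$ when $r$ increases by one. The same is therefore true of $g$. Put $c=g(0)$. If $c=0$, then $g=0$ and any $\Gamma$ works. Otherwise $(1-g(r)/c)/(1-b)$ rises monotonically from $0$ to $1$ on $[0,1]$. Apart from its countably many jumps, it thus equals $\Pr[\Gamma\le r]$ for some random variable $\Gamma\in[0,1]$. For all other $r\in[0,1)$,

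$$g(r)=c\,\bigl(1-(1-b)\Pr[\Gamma\le r]\bigr)=c\,\mathbb{E}\,s_\Gamma(r). \tag{5}$$

Both $g$ and $\mathbb{E}\,s_\Gamma$ are multiplied by $b$ under a unit shift, so $g=c\,\mathbb{E}\,s_\Gamma$ on $[0,\infty)$ outside a countable set. □

### 4.3 Optimality Of Generalized Staircase Mechanisms

*Proof of Theorem 1.* Let $Z$ have any $(K,\varepsilon)$-differentially private law. By Lemma 1, it suffices to show that $\mathbb{E}\|Z\|_K\ge L$.

Let $W$ be independent of $Z$, with density proportional to $\max(1-\|w\|_K,0)$. For $0<\delta\le1$, let $\varphi$ be the density of $\delta W$. Since $\varphi$ is bounded and continuous, $Z+\delta W$ has the continuous density $p(x)=\mathbb{E}\,\varphi(x-Z)$. For $v\in K$, privacy says that the law of $Z-v$ is at least $b$ times the law of $Z$. Hence

$$p(x+v)\ge b\,p(x)\qquad\text{for all }x, \tag{6}$$

and by continuity this holds whenever $\|v\|_K\le1$.

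Fix $u$ with $\|u\|_K=1$. By (6), Lemma 2 applies to $f(r)=p(ru)$ with $R=L$. It gives $(r-L)\,p(ru)\ge c\,(r-L)\,\mathbb{E}\,s_\Gamma(r)$ for almost every $r$. By Fubini's theorem (recall $s_\Gamma(r)\le b^{r-1}$) and (2),

$$\int_0^\infty (r-L)\,p(ru)\,r^{d-1}\,dr\ \ge\ c\,\mathbb{E}\int_0^\infty (r-L)\,s_\Gamma(r)\,r^{d-1}\,dr\ \ge\ 0. \tag{7}$$

So the left side is non-negative for every $u$. Integrating it over $u$ with (1) gives $\int(\|x\|_K-L)\,p(x)\,dx\ge0$. Therefore

$$L\le\mathbb{E}\|Z+\delta W\|_K\le\mathbb{E}\|Z\|_K+\delta,$$

and letting $\delta\to0$ completes the proof. □

## 5 FUTURE DIRECTIONS

The proof relies on two features of the problem: the privacy constraint restricts to each ray, and every ray poses the same one-dimensional problem. The second fails when error is measured in a different norm, since the loss then depends on the direction. The first fails under approximate differential privacy, where the constraint is not pointwise. Kulesza et al. [2025] ask for optimal mechanisms in both settings. Is there an envelope like (4), taken over several rays at once, that identifies them?

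## A ANALYSIS FOR MONOTONE LOSSES

This appendix is not needed for Theorem 1.

*Proof of Theorem 2.* By (1), the expected loss of $\mathcal{P}_\gamma$ is

$$h_\Phi(\gamma)=\frac{\int_0^\infty \Phi(r)\,s_\gamma(r)\,r^{d-1}\,dr}{\int_0^\infty s_\gamma(r)\,r^{d-1}\,dr}.$$

Since $s_0\le s_\gamma\le s_1=s_0/b$, this function is either infinite everywhere or finite everywhere. In the second case it is continuous by dominated convergence. In both cases it attains its minimum $L_\Phi\in[0,\infty]$ in $(0,1]$.

Let $Z\sim\mathcal{P}$ be $(K,\varepsilon)$-differentially private, and take $W$, $\delta$, and $p$ as in Section 4.3. We claim that

$$\mathbb{E}\,\Phi(\|Z+\delta W\|_K)\ge L_\Phi. \tag{8}$$

Suppose $L_\Phi<\infty$. As $L_\Phi$ is an average of values of $\Phi$, the radius $R=\inf\{r\geq 0:\Phi(r)\ge L_\Phi\}$ is finite. The function $\Phi-L_\Phi$ is negative before $R$ and non-negative after it. Lemma 2 with this $R$ therefore gives (7) with $\Phi(r)-L_\Phi$ in place of $r-L$, where Fubini's theorem applies because $s_\Gamma\le s_1$ and $h_\Phi(1)<\infty$. Integrating over $u$ gives (8).

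Suppose $L_\Phi=\infty$. Iterating (6) from a point where $p$ is positive shows that $p(0)>0$. Iterating it from the origin gives $p(x)\ge p(0)\,s_0(\|x\|_K)$. Since $h_\Phi(0)=\infty$, (8) holds in this case too.

It remains to let $\delta\to0$, and we may assume that $\mathbb{E}\,\Phi(\|Z\|_K)<\infty$. Since $\pm\delta W\in K$ almost surely, privacy gives

$$b\,\mathcal{P}(S)\le\Pr[Z+\delta W\in S]\le b^{-1}\,\mathcal{P}(S)$$

for every Borel set $S$. By the first inequality, $\mathcal{P}$ gives no mass to Lebesgue null sets. So $\|Z\|_K$ almost surely avoids the countably many discontinuities of $\Phi$, and $\Phi(\|Z+\delta W\|_K)\to\Phi(\|Z\|_K)$ almost surely. By the second inequality, these random variables are uniformly integrable. Their expectations therefore converge, and (8) yields $\mathbb{E}\,\Phi(\|Z\|_K)\ge L_\Phi$. □
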